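# Randomized Voronoi Histograms for Stable and Near-Optimal Quantization of Expected Persistence Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

An Expected Persistence Diagram (EPD) has a large support and is often summarized by its masses in the Voronoi cells of a fitted codebook. Existing stability guarantees for such summaries need density, separation or margin conditions, and their constants depend on the codebook size $k$. We show that randomization removes these restrictions. For every $k$ and $\varepsilon>0$ we construct a randomized histogram with at most $k$ codewords, in which points are slightly jittered before assignment. Its expected 1-Wasserstein error is at most $1+\varepsilon$ times that of the best $k$-atom measure. When two inputs share the random seed, the expected 1-Wasserstein distance between their histograms is at most $L$ times the distance between them, where $L$ depends only on $\varepsilon$ and the dimension. This holds for all finite measures of bounded support, either normalized or with a diagonal cell. Neither the randomness nor the jitter can simply be omitted. The constant $L$ is very large, and the result is theoretical.

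## 1 Introduction

Persistent homology describes a point cloud by a Persistence Diagram (PD), a finite collection of (birth, death) pairs. For a large cloud it is cheaper to compute the PDs $\mu_1,\dots,\mu_n$ of small subsamples. Their average $\bar\mu_n$ is the empirical *Expected Persistence Diagram* (EPD) [2]. Its support grows with $n$, so it is usually compressed before use.

Zhang and Ting [1] compress an EPD by choosing a codebook from the data and recording the mass of each Voronoi cell. They split the effect of a perturbation into a Measure Error and a Codebook Error. Their proofs use a Lipschitz density, separated codewords and small perturbations, and the resulting constant grows with $k$. They report a tension between resolution and stability, and leave optimal codebook construction open.

**Can an adaptive histogram be nearly optimal and stable at the same time, without regularity assumptions and uniformly in $k$?** The optimal codebook is not even continuous. With $k+1$ equally important clusters, an arbitrarily small perturbation decides which one is dropped. The budget of $k$ codewords also couples distant parts of the diagram.

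We answer the question positively for the 1-Wasserstein distance and finite measures of bounded support. Our contributions are:

1. A randomized histogram with at most $k$ codewords that, in expectation, is $(1+\varepsilon)$-optimal and Lipschitz with a constant independent of $k$ and of the input (Theorem 4.2).
2. Resulting bounds for comparing, vectorizing and estimating EPDs that need no margin condition (Corollary 4.13).
3. Proofs that deterministic rules and unjittered Voronoi masses cannot achieve this (Proposition 4.14).

## 2 Background

**Expected Persistence Diagram.** A PD is a counting measure on $\Omega=\{(t_1,t_2):t_2>t_1\}$, and an EPD is the mean measure of a random PD. We work in $\mathbb R^d$, with $d=2$ for EPDs, and treat two settings together. Put $A=\mathbb R^d\setminus\Omega$.

- **(P)** $\Omega$ is an open half-space. Inputs are finite measures on $\Omega$ of bounded support. The distance $W$ is the Optimal Partial Transport metric $OT_1$, which allows transport to and from $\partial\Omega$ [3].
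- **(N)** $\Omega=\mathbb R^d$. Inputs are probability measures of bounded support, such as the normalized EPDs of [1], and $W=W_1$.

In both settings, $\int f\,d(\mu-\nu)\le \operatorname{Lip}(f)\,W(\mu,\nu)$ whenever $f$ vanishes on $A$.

**Quantization.** A codebook is a finite set $E\subset\Omega$. Put
$$D_E(x)=\operatorname{dist}(x,E\cup A),\qquad \operatorname{cost}(E)=\int D_E\,d\mu,\qquad q_k(\mu)=\min_{|E|\le k}\operatorname{cost}(E).$$
Then $q_k(\mu)$ is the distance from $\mu$ to the measures with at most $k$ atoms (see [3, Lemma 2]). In particular $q_k$ is 1-Lipschitz.

**Notation.** Fix $0<\varepsilon\le 1/10$. Constants in $\lesssim$ and $O(\cdot)$ depend only on $d$, $\varepsilon$ and any subscripts, except that those in $O(\varepsilon)$ are absolute. Balls are closed, and $\operatorname{dist}(x,\emptyset)=\infty$.

## 3 Related Work

Codebooks for mean measures are learned in [3, 4] and used for vectorization in ATOL [5]. The algorithms of [3, 4] approach an optimal codebook for squared cost at fast rates, given a margin condition and a good initialization. ATOL is not Lipschitz for $OT_1$, even with a fixed codebook [6].

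Our notion of stability is Lipschitz continuity under shared randomness, introduced for graph algorithms by Kumabe and Yoshida [7]. Work on stable clustering bounds the effect of deleting a random point [8], or the number of centers changed by insertions and deletions [9, 10]. These quantities do not control the transport distance between outputs. The approximation schemes for Euclidean $k$-median in [11, 12] carry no stability guarantee. We know of no earlier quantizer with $k$ atoms whose approximation ratio and Wasserstein Lipschitz constant are both independent of $k$.

Several ingredients are borrowed. The radius $r$ and the ranking of balls by load follow Mettu and Plaxton [13]. Smoothing at a scale proportional to the distance from a set comes from Lipschitz extension [14]. The random partition by scale and position follows [12]. We also use the reassignment inequality of [15], an exchange argument as in [16], and Stone's cone argument [17].

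## 4 Representation of EPD

We first build a stable codebook within a constant factor of optimal, and then improve it by local changes. All proofs are in Appendix A.

### 4.1 Jittered Voronoi Histogram

Let $\pi_E(y)$ be a nearest point of $E\cup A$ to $y$, with ties broken lexicographically.

**Definition 4.1 (Jittered Voronoi histogram).** Draw one vector $\xi$ uniformly from the unit ball, and put
$$J_E(x)=\pi_E\big(x+\varepsilon D_E(x)\xi\big),\qquad \Phi(\mu,E)=\sum_{c\in E}\mu\{x:J_E(x)=c\}\,\delta_c .$$

This is a hard assignment. In (P), mass sent to $A$ falls in the diagonal cell and is discarded. Since $|J_E(x)-x|\le(1+2\varepsilon)D_E(x)$,
$$W(\Phi(\mu,E),\mu)\le(1+2\varepsilon)\operatorname{cost}(E).\tag{1}$$
Different inputs receive different codebooks, so we compare histograms in $W$ rather than coordinatewise as in [1].

**Theorem 4.2.** *There is $L=L(d,\varepsilon)$ with the following property. In either setting, for every $k\ge1$, there is a randomized rule $\mu\mapsto E(\mu)$ with $|E(\mu)|\le k$ such that $Q\mu=\Phi(\mu,E(\mu))$ satisfies, for all inputs $\mu,\nu$,*
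$$\mathbb E\,W(Q\mu,\mu)\le(1+O(\varepsilon))\,q_k(\mu),\qquad \mathbb E\,W(Q\mu,Q\nu)\le L\,W(\mu,\nu).$$
*The same seed is used for $\mu$ and $\nu$, and its law does not depend on them.*

Rescaling $\varepsilon$ gives the factor $1+\varepsilon$.

### 4.2 Measure Error and Codebook Error

**Lemma 4.3 (Measure Error).** *For every $E$ with $E\cup A\ne\emptyset$, we have $\mathbb E\,W(\Phi(\mu,E),\Phi(\nu,E))\lesssim W(\mu,\nu)$.*

For $\mu\ne0$ and a *price* $\lambda>0$, define the positive 1-Lipschitz function
$$r(x)=r_\lambda(x)=\inf_{t>0}\Big(t+\frac{\lambda}{\mu(B(x,t))}\Big).$$
Call $E$ *$M$-dense* if $D_E\le Mr$. The region that a codeword $p$ can influence is $I(p)=\{x:|x-p|\le3Mr(x)\}$.

**Lemma 4.4 (Codebook Error).** *For all $p$ and $s>0$,*
$$\mu\{x:s+|x-p|\le Mr(x)\}\lesssim_M\lambda/s,\qquad \mu(I(p))\lesssim_M\lambda/r(p).\tag{2}$$
*Let $E,E'$ be $M$-dense and $\Delta=|D_E-D_{E'}|+\mathbb E|J_E-J_{E'}|$.*

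*(a) If $E'$ is obtained by moving one point $c$ to $c'$, then $\Delta\lesssim|c-c'|\,\mathbf 1_{I(c)\cup I(c')}$.*

*(b) In general, $\Delta\lesssim_M\sum_{p\in E\triangle E'}r(p)\mathbf 1_{I(p)}$.*

Thus each change to a dense codebook alters the cost and the histogram by $O_M(\lambda)$, the latter in expectation.

### 4.3 The Initial Codebook

If $\mu$ has at most $k$ atoms and no other mass, we use them as the codebook, and $Q\mu=\mu$. Assume from now on that $q=q_k(\mu)>0$.

**Nets.** A *node* is a pair $v=(z_v,\rho_v)$ with scale $\rho_v\in2^{\mathbb Z}$, center $z_v\in\frac{\rho_v}{2\sqrt d}\mathbb Z^d$ and $\operatorname{dist}(z_v,A)>100\rho_v$. Fix an enumeration of the nodes. Put $B_v=B(z_v,4\rho_v)$ and define the *load*
$$a_v=a_v(\mu)=\int\varphi_v\,d\mu,\qquad \varphi_v(x)=(\rho_v-|x-z_v|)_+^2/\rho_v .$$
Note that $a_v\le\rho_v\,\mu(B(z_v,\rho_v))$.

At price $\lambda$, a node is *heavy* if $a_v\ge\lambda$. In the analysis, a node with $a_v=\lambda$ may be declared heavy or not, and all lemmas allow either choice. A *flip* changes one such declaration.

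A heavy node $v$ is a *candidate* if no heavy node of smaller scale has its center within $100\rho_v$ of $z_v$. Color the nodes of each scale $\rho$ in advance with $O(1)$ colors, so that centers within $100\rho$ get different colors. Going through the colors in order, keep a candidate unless a kept node of the same scale lies within $100\rho$. Let $S(\lambda)$ be the set of kept nodes.

For a finite set $T$ of nodes, put
$$R_T(x)=\min\Big\{\operatorname{dist}(x,A),\ \min_{v\in T}\big(\rho_v+|x-z_v|\big)\Big\}.$$

**Lemma 4.5.** *(a) Distinct $u,v\in S(\lambda)$ satisfy $|z_u-z_v|>100\max(\rho_u,\rho_v)$. The set $S(\lambda)$ is finite. For large $\lambda$ it is empty in (P) and a singleton in (N).*

*(b) $R_{S(\lambda)}\lesssim r_\lambda$.*

*(c) There is $\Lambda=\Lambda(d)\ge2$ such that, if $\lambda'\ge\Lambda\lambda$, each $v\in S(\lambda')$ has some $w\in S(\lambda)$ with $B_w\subset B_v$. Hence $|S(\lambda)|\ge|S(\lambda')|$.*

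*(d) A flip changes $O(1)$ elements of $S(\lambda)$.*

The next lemma controls how often flips occur.

**Lemma 4.6.** *For all inputs $\mu,\nu,\nu'$ and all $\alpha>0$,*
$$\sum_{v:\,a_v(\mu)\ge\alpha}\frac{|a_v(\nu)-a_v(\nu')|}{a_v(\mu)}\lesssim\frac{W(\nu,\nu')}{\alpha}.$$

**Chains.** Draw $U$ uniformly from $[0,1)$. At *level* $j\in\mathbb Z$, put $\lambda_j=\Lambda^{j+U}$ and $S_j=S(\lambda_j)$. As $\lambda\to0$, $r_\lambda\to0$ at every support point, so Lemma 4.5(b) gives $|S(\lambda)|>k$ for small $\lambda$. From now on write
$$i=\max\{j:|S_j|>k\},\qquad \lambda=\lambda_i,\qquad r=r_{\lambda_i}.$$

The *heir* of $v\in S_{j+1}$ is the first $w\in S_j$ with $B_w\subset B_v$. An element of $S_j$ that is not an heir is a *birth*. The heir links form disjoint descending *chains*. Each starts at a birth, except for one chain in (N) that exists at all levels.

Order the chains by decreasing starting level, and then by the enumeration of their births. Select the first $k$ chains, and let $T_j$ be their nodes at level $j$. Thus $T_j=S_j$ for $j>i$, and $|T_j|=k$ for $j\le i$.

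**Anchors.** A small perturbation can change $i$, and this must not move all $k$ codewords. We therefore locate each codeword using a node that usually survives such a change.

The *neighbors* of $w\in T_j$ are the other nodes $w'\in T_j$ minimizing $\operatorname{dist}(B_w,B_{w'})$. Call $w$ *fresh* if it or one of its neighbors is a birth. The *anchor* of a selected chain is its lowest fresh node, which has level at least $i$. In (N) with $k\ge2$, the first chain is fresh where the second starts. So anchors exist except in (N) with $k=1$, which we treat separately.

**Lemma 4.7 (Stable median).** *Let $K$ be closed and convex. There is an $O(1)$-Lipschitz map $\operatorname{med}$ from the boundedly supported probability measures on $K$, with the metric $W_1$, to $K$, such that*
$$\int|x-\operatorname{med}\eta|\,d\eta\le(1+\varepsilon)\min_y\int|x-y|\,d\eta .$$
*Moreover, $\eta(B(z,t))\ge0.9$ implies $|\operatorname{med}\eta-z|\lesssim t$.*

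For an anchor $u$, put
$$\psi_u(x)=\min\Big\{1,\Big(2-\frac{|x-z_u|}{4\rho_u}\Big)_+\Big\},\qquad m_u=\int\psi_u\,d\mu,\qquad y_u=\operatorname{med}(\psi_u\mu/m_u),$$
using $K=B(z_u,8\rho_u)$. Write $y_v=y_u$ for every $v$ on the chain of $u$. The *initial codebook* is $C=\{y_u:u\text{ an anchor}\}$.

**Lemma 4.8.** *(a) The balls $B(z_u,18\rho_u)$ of the anchors are disjoint.*

*(b) For $j\le i$ and $v\in T_j$,*
$$R_{T_j}\lesssim r,\qquad \rho_v\le R_{T_j}(y_v),\qquad |y_v-z_v|\lesssim\Lambda^{i-j}\rho_v .$$
*In particular $C$ is $O(1)$-dense. Also $\lambda/r(y)\lesssim m_u$ for all $y\in B(z_u,8\rho_u)$.*

*(c) A flip changes $i$ by at most one, and changes $O(1)$ selected chains and anchors.*

*(d) If $\mu$ and $\nu$ have the same anchors, then $\sum_u m_u(\mu)|y_u(\mu)-y_u(\nu)|\lesssim W(\mu,\nu)$.*

### 4.4 Refining the Codebook

The refinement uses a price that changes more slowly than $\lambda$. Draw $\theta$ uniformly from $[1,2]$ and put
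$$\ell=\min\{j:\lambda_j(k-|S_j|)\ge\theta q\},\qquad\bar\lambda=\lambda_\ell .$$
Note that $\ell>i$. All random choices in the construction are independent.

**Lemma 4.9.** *There are $K_1,K_2\ge1$, depending only on $d$ and $\varepsilon$, with the following properties.*

*(a) Some codebook $O_1$ has $|O_1|\le k$, $\operatorname{cost}(O_1)\le(1+3\varepsilon)q$ and $|C\setminus O_1|\le K_1q/\bar\lambda$.*

*(b) Let $O,O'$ be codebooks such that $O'\cup A$ contains $c$ or $\pi_O(c)$ for each $c\in C$. Then*
$$\operatorname{cost}(O')\le(1+2\varepsilon)\operatorname{cost}(O)+K_2\lambda|O\setminus O'|.$$

*(c) Adding $n$ points to $C$ lowers its cost by at most $K_2\lambda n$.*

Put $\tau=\varepsilon\bar\lambda/K_1$, and let $\kappa$ be the least integer with $K_2\Lambda^{-\kappa}\le\varepsilon/K_1$. If $i<\ell-\kappa$, set $E(\mu)=C$.

Otherwise $\lambda,\bar\lambda,\tau$ are comparable. Put $T=T_{\ell-\kappa}$ and $R=R_T$, and call the nodes of $T$ *sites*. The rest of the construction uses large integers $M,H,b$, chosen in this order and depending only on $d$ and $\varepsilon$.

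**Pieces.** Give $\mathbb R^d\times(0,\infty)$ the hyperbolic metric $(|dx|^2+dt^2)/t^2$. Cut it into bands $2^n\le t<2^{n+b}$, where $n$ runs over a uniformly random residue class modulo $b$. Cut each band by a uniformly shifted grid of cubes of side $2^{n+2b}$. The resulting boxes are the *pieces*. The *grid* of a piece consists of the points of $2^{n-b}\mathbb Z^d\cap\Omega$ in its cube.

A point is *$H$-deep* if its hyperbolic $H$-ball lies in its piece. The $H$-ball about $(x,t)$ lies in $B(x,e^Ht)\times[e^{-H}t,e^Ht]$. Hence, for fixed $H$, the probability of being $H$-deep tends to one as $b\to\infty$, uniformly over points.

Lift $x\in\Omega$ to $\hat x=(x,R(x))$. For a site $v$ we have $\hat z_v=(z_v,\rho_v)$. For a piece $P$, let $\chi_P(x)$ be the minimum of $1$ and the hyperbolic distance from $\hat x$ to the complement of $P$.

**Patterns.** A *pattern* in $P$ is a pair $(X,Y)$ such that:

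- $X$ is a subset of the grid of $P$;
- $Y$ is a set of sites that are $H$-deep in $P$;
- for each $v\in Y$, some point of $A\cup X\cup\{z_w:w\in T\setminus Y\}$ lies within $M\rho_v$ of $z_v$.

Each piece has $O(1)$ patterns, each of size $|X|+|Y|\le N=O(1)$. Put $C^P=(C\setminus\{y_v:v\in Y\})\cup X$. With $U'$ uniform in $[0,1)$, the *gain* and *value* of the pattern are
$$g=\int\chi_P\,(D_C-D_{C^P})\,d\mu,\qquad \tau\big(\lfloor g/\tau+U'\rfloor-3|X|-3|Y|\big).$$

A *selection* chooses one pattern per piece, with finitely many nonempty. Its codebook is obtained from $C$ by making all the removals and then all the additions. It is *feasible* if $\sum(|X|-|Y|)\le0$.

Let $E(\mu)$ be the codebook of the feasible selection of largest total value. Break ties lexicographically, using fixed orders on the pieces and on the pairs $(X,Y)$, with the empty pattern preferred. The optimum exists: only finitely many pieces contain a site or a pattern of positive value, since positive gains in distinct pieces sum to at most $\operatorname{cost}(C)$.

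**Lemma 4.10.** *Let $H$ be large in terms of $M$. Consider a selection with codebook $E$, total gain $G$ and total size $n$.*

*(a) $D_E\lesssim_M R$, with a constant independent of $H$ and $b$.*

*(b) $\operatorname{cost}(E)\le\operatorname{cost}(C)-G+\tau n$. If every added point lifts to an $H$-deep point of the piece that adds it, then also $\operatorname{cost}(E)\ge\operatorname{cost}(C)-G-\tau n$.*

*(c) Changing the values or availability of the nonempty patterns in one piece changes the optimal selection in $O(1)$ pieces.*

### 4.5 Accuracy and Stability

**Lemma 4.11 (Accuracy).** *Always $\operatorname{cost}(E(\mu))\le\operatorname{cost}(C)\lesssim q$, and $E(\mu)=C$ whenever $i\le\ell-\kappa$. Moreover $\mathbb E\operatorname{cost}(E(\mu))\le(1+O(\varepsilon))q$.*

For fixed $U$, a *state* is a measure together with its declarations of heavy nodes. Let $\lambda_*(\mu)$ and $\bar\lambda_*(\mu)$ be the values of $\lambda$ and $\bar\lambda$ when $U=0$, $\theta=1$ and all ties are declared heavy.

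**Lemma 4.12 (Elementary perturbations).** *Fix $U$, and let $Q,Q'$ be the outputs in two states. Expectations are over the rest of the seed.*

*(a) Suppose the states have measures $\mu,\nu$, the same heavy nodes at all levels $\ge i-\kappa$, and $q_k(\nu)/q_k(\mu)\in[1/2,2]$. Then $\mathbb E\,W(Q,Q')\lesssim W(\mu,\nu)$.*

*(b) Suppose the states have the same measure and differ by one flip at price $p$. Then, for some $c=c(d,\varepsilon)>0$,*
$$\mathbb E\,W(Q,Q')\lesssim\lambda_*\mathbf 1\{p\ge c\lambda_*\}+\bar\lambda_*\mathbf 1\{p\ge c\bar\lambda_*\}.$$

Theorem 4.2 follows by cutting the segment from $\mu$ to $\nu$ into these perturbations.

### 4.6 Dissimilarity, Vectorization and Estimation

**Corollary 4.13.** *For all inputs as in Section 2, and uniformly in $k$:*

*(a) $W(\mu,\nu)-(1+O(\varepsilon))(q_k(\mu)+q_k(\nu))\le\mathbb E\,W(Q\mu,Q\nu)\le L\,W(\mu,\nu)$.*

*(b) Every 1-Lipschitz map $\Psi$ from the measures with at most $k$ atoms to a Banach space has the $L$-Lipschitz extension $\mu\mapsto\mathbb E\,\Psi(Q\mu)$.*

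*(c) In (P), let $\bar\mu_n$ average $n\ge2$ i.i.d. planar PDs of bounded cardinality in a fixed bounded region, with EPD $\bar\mu$. Then $\mathbb E\,W(Q\bar\mu_n,Q\bar\mu)=O(n^{-1/2}\log n)$, with a constant depending only on $\varepsilon$, the cardinality bound and the region.*

**Proposition 4.14.** *The following hold in either setting.*

*(a) If a continuous deterministic map $Q$ has at most $k$ output atoms and satisfies $W(Q\mu,\mu)\le\alpha\,q_k(\mu)$ for all $\mu$, then $\alpha\ge k/2$.*

*(b) For $k=2$, no randomized rule that outputs the unjittered Voronoi masses of its codebook satisfies both inequalities of Theorem 4.2, with any finite constants.*

## 5 Conclusion

With a shared random seed and a small jitter, a histogram with $k$ codewords can be nearly optimal and Lipschitz in expectation, with constants independent of $k$. Resolution therefore need not be traded against Wasserstein stability, and no density, separation or margin condition is required.

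**Limitation.** We treat only transport of order one. We have not optimized the dependence of $L$ on $\varepsilon$ and $d$, analyzed running time, or run experiments. The theorem concerns our codebook rule, not the sampled codebooks of [1].

## References

[1] K. Zhang, K. M. Ting. Voronoi histograms for adaptive vectorization of expected persistence diagrams. arXiv:2607.27126, 2026.

[2] F. Chazal, V. Divol. The density of expected persistence diagrams and its kernel based estimation. SoCG, 2018.

[3] V. Divol, T. Lacombe. Estimation and quantization of expected persistence diagrams. ICML, 2021.

[4] F. Chazal, C. Levrard, M. Royer. Optimal quantization of the mean measure and applications to statistical learning. arXiv:2002.01216, 2020.

[5] M. Royer, F. Chazal, C. Levrard, Y. Umeda, Y. Ike. ATOL: measure vectorization for automatic topologically-oriented learning. AISTATS, 2021.

[6] C. Fanning, M. E. Aktas. On the spectral synthesis of Lipschitz vectorizations of persistence diagrams. arXiv:2607.16957, 2026.

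[7] S. Kumabe, Y. Yoshida. Lipschitz continuous algorithms for graph problems. FOCS, 2023.

[8] Y. Yoshida, S. Ito. Average sensitivity of Euclidean $k$-clustering. NeurIPS, 2022.

[9] H. Fichtenberger, S. Lattanzi, A. Norouzi-Fard, O. Svensson. Consistent $k$-clustering for general metrics. SODA, 2021.

[10] C. Fan. Dynamic $k$-median with worst-case update time and recourse. arXiv:2611.17296, 2026.

[11] S. Arora, P. Raghavan, S. Rao. Approximation schemes for Euclidean $k$-medians and related problems. STOC, 1998.

[12] Z. Friggstad, M. Rezapour, M. Salavatipour. Local search yields a PTAS for $k$-means in doubling metrics. FOCS, 2016.

[13] R. Mettu, C. G. Plaxton. The online median problem. SIAM J. Comput., 2003.

[14] W. Johnson, J. Lindenstrauss, G. Schechtman. Extensions of Lipschitz maps into Banach spaces. Israel J. Math., 1986.

[15] V. Arya et al. Local search heuristics for $k$-median and facility location problems. SIAM J. Comput., 2004.

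[16] F. Eisenbrand, R. Weismantel. Proximity results and faster algorithms for integer programming using the Steinitz lemma. SODA, 2018.

[17] C. Stone. Consistent nonparametric regression. Ann. Statist., 1977.

[18] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory.* Cambridge University Press, 2014.

## Appendix A. Proofs

### A.1 Proof of Lemma 4.3

Let $D=D_E(x)$, $D'\ge0$ and $|x-x'|,|D-D'|\le\delta$. We claim that
$$\mathbb E\,|\pi_E(x+\varepsilon D\xi)-\pi_E(x'+\varepsilon D'\xi)|\lesssim\delta.\tag{3}$$
Since $|\pi_E(y)-x|\le D+2|y-x|$, this is clear if $\delta\ge D/4$.

Suppose $\delta<D/4$. The map $\pi_E$ is almost everywhere the gradient of the convex function $\sup_{p\in E\cup A}(\langle y,p\rangle-|p|^2/2)$. A fine mollification $\tilde\pi$ therefore has a positive semidefinite Jacobian, whose norm is at most $\operatorname{div}\tilde\pi$. The divergence theorem for $\tilde\pi-x$ gives $\int_{B(x,2D)}\operatorname{div}\tilde\pi\lesssim D^d$.

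Interpolate linearly between the two arguments in (3). The moving point has speed at most $2\delta$, and at each time it has a density $\lesssim D^{-d}$ supported in $B(x,2D)$. This proves (3) for $\tilde\pi$, and dominated convergence proves it for $\pi_E$.

Hence $\mathbb E|J_E(x)-J_E(x')|\lesssim|x-x'|$. As $J_E$ fixes $\partial\Omega$, pushing a transport plan forward by $(J_E,J_E)$ proves the lemma. ∎

### A.2 Proof of Lemma 4.4

If $x$ lies in the first set in (2) and $t\le s+|x-p|<2t$, then $r(x)\ge t/M$. Therefore $\mu(B(x,t/2M))\le2M\lambda/t$. These points are covered by $O_M(1)$ such balls. Summing over $t=s,2s,4s,\dots$ gives the first bound. On $I(p)$ we have $r(p)\le(3M+1)r(x)$, so taking $s=r(p)$ gives the second.

(a) A codeword farther than $3D_E(x)$ from $x$ affects neither $D_E(x)$ nor $J_E(x)$. This gives the support of $\Delta$. Put $\delta=|c-c'|$ and $D=D_E(x)$. Clearly $|D_E-D_{E'}|\le\delta$. By (3), it remains to bound the mean of $|\pi_E-\pi_{E'}|$ on $B(x,\varepsilon D)$ by $O(\delta)$. This is immediate if $\delta\ge D$. Otherwise we may take $x=0$ and $|c|,|c'|\le4D$.

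Write $E\cup A=F\cup\{c\}$ and $E'\cup A=F\cup\{c'\}$. The case $F=\emptyset$ is trivial, so define the convex function
$$f(y)=\sup_{p\in F}\big(\langle y,p\rangle-|p|^2/2\big)-\big(\langle y,c\rangle-|c|^2/2\big).$$
On $B(0,D)$, replacing $c$ by $c'$ changes $f$ by at most $5D\delta$. The sign of $f$ decides whether the nearest point is $c$ or lies in $F$. Hence, almost everywhere on this ball,
$$|\pi_E-\pi_{E'}|\le\delta+|\nabla f|\,\mathbf 1\{|f|\le5D\delta\}.$$
On any line, a convex function has variation at most $20D\delta$ within $\{|f|\le5D\delta\}$. Integrating along the coordinate directions bounds the integral of the last term by $O(D^d\delta)$, as required.

(b) Pass from each codebook to $E\cup E'$ one point at a time. Adding $p$ amounts to moving a duplicate of the nearest existing point to $p$, over a distance at most $Mr(p)$. The argument for (a) allows $c\in F$, and nothing changes outside $I(p)$. ∎

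### A.3 Proof of Lemma 4.5

(a) Separation follows from the construction. The ball $B(z_v,\rho_v)$ of a heavy node meets the bounded support, and $\rho_v\ge\lambda/\mu(\Omega)$. By separation, at most one kept node has scale exceeding the diameter of the support. This gives finiteness, and $|S(\lambda)|\le1$ for large $\lambda$. In (P), nodes whose balls meet the support have bounded scale, hence bounded load. In (N), $S(\lambda)$ is nonempty by (b).

(b) Let $m=\mu(B(x,t))>0$. Take a power of two $\rho$ with $4(t+\lambda/m)<\rho\le8(t+\lambda/m)$, and a lattice point $z$ of that scale within $\rho/4$ of $x$. If $(z,\rho)$ is not a node, then $\operatorname{dist}(x,A)\le101\rho$. Otherwise its load is at least $m\rho/4>\lambda$.

From a heavy non-candidate, pass to a smaller heavy node that excludes it. Repeat until a candidate is reached, and then pass to a kept node of the same scale. The steps have total length at most $200\rho$. Thus $R_{S(\lambda)}(x)\le202\rho$, and $R_{S(\lambda)}\le C_0r_\lambda$ with $C_0=1616$.

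(c) Cover $B(z_v,\rho_v)$ by $N_0=N_0(d)$ balls of radius $\rho_v/4C_0$ centered in it. One of them, with center $x$, has mass at least $\Lambda\lambda/(N_0\rho_v)$. For $\Lambda=4C_0N_0$, part (b) gives $R_{S(\lambda)}(x)\le\rho_v/2$. Since $\operatorname{dist}(x,A)>99\rho_v$, some $w\in S(\lambda)$ has $\rho_w+|x-z_w|\le\rho_v/2$. Then $B_w\subset B_v$. The balls $B_v$ are disjoint, so the counts compare.

(d) A flip of $u$ affects the candidacy only of $u$ and of nodes $v$ with $|z_u-z_v|\le100\rho_v$ that are candidates when $u$ is not heavy. Two such nodes of different scales are farther from each other than from $z_u$. They therefore subtend an angle above $60^\circ$ at $z_u$. So there are $O(1)$ scales, with $O(1)$ nodes each. Each change of candidacy propagates through $O(1)$ colors in a graph of bounded degree. ∎

### A.4 Proof of Lemma 4.6

Fix $x$, and consider the nodes with $|x-z_v|<\rho_v$ and $a_v(\mu)\in[\alpha,2\alpha]$. Let $\rho_0$ be their smallest scale. Then $\mu(B(x,2\rho_0))\ge\alpha/\rho_0$. For any of these nodes, with $t=\rho_v-|x-z_v|$,
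$$2\alpha\ge a_v(\mu)\ge\frac{\alpha}{\rho_0}\cdot\frac{(t-2\rho_0)_+^2}{\rho_v}.$$
Hence $|\nabla\varphi_v(x)|=2t/\rho_v\le8\sqrt{\rho_0/\rho_v}$, away from the center.

There are $O(1)$ such nodes per scale, so these gradients have sum $O(1)$. Every finite signed sum of the $\varphi_v$ with loads in $[\alpha,2\alpha]$ is thus $O(1)$-Lipschitz, and it vanishes on $A$. These nodes contribute $O(W(\nu,\nu')/\alpha)$. Sum over $\alpha,2\alpha,4\alpha,\dots$ ∎

### A.5 Proof of Lemma 4.7

Put $F(y)=\int|x-y|\,d\eta$. Let $\sigma$ be the minimum over $c$ of the integral over $[0,0.9]$ of the quantile function of $|x-c|$ under $\eta$. Both $F(y)$ and $\sigma$ are 1-Lipschitz in $\eta$, and $\sigma\le\min F$.

For a minimizing $c$ we have $\eta(B(c,10\sigma))\ge0.8$, so $F(y)-F(c)\ge0.6|y-c|-16\sigma$. Therefore
$$F(y)\le\min F+\gamma\quad\Longrightarrow\quad|y-c|\lesssim\sigma+\gamma.\tag{4}$$

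The set $K_\eta=\{y\in K:F(y)\le\min F+\varepsilon\sigma\}$ is nonempty, compact and convex. Let $\operatorname{med}\eta$ be its Steiner point. The Steiner point belongs to the set and is $O_d(1)$-Lipschitz for the Hausdorff distance [18].

Let $\delta=W_1(\eta,\eta')>0$ and $y\in K_\eta$. Then $F'(y)\le\min F'+\varepsilon\sigma'+3\delta$. Move $y$ a fraction $3\delta/(\varepsilon\sigma'+3\delta)$ of the way to a minimizer of $F'$ in $K$. By convexity it lands in $K_{\eta'}$, and by (4) it travels $O(\delta)$. By symmetry, $K_\eta$ and $K_{\eta'}$ are at Hausdorff distance $O(\delta)$.

Finally, if $\eta(B(z,t))\ge0.9$, then $\sigma\le t$ and $B(z,t)$ meets $B(c,10\sigma)$. Now apply (4). ∎

### A.6 Proof of Lemma 4.8

(a) Call the distance from $B_w$ to the ball of a neighbor the *gap* of $w$. The gap of an anchor $u$ exceeds $92\rho_u$. Below the anchor all neighbors are heirs, and balls shrink along chains, so the gap cannot decrease. The level-$i$ descendants of two anchors $u,u'$ are thus more than $92\max(\rho_u,\rho_{u'})$ apart. Hence $|z_u-z_{u'}|>84\max(\rho_u,\rho_{u'})$.

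(b) Every node of $S_{i+1}$ has a descendant in $T_j$, so $R_{T_j}\le4R_{S_{i+1}}\lesssim r$. Let $v\in T_j$ lie on the chain of $u$, and let $x\in B(z_u,8\rho_u)$. By (a), $A$ and the other centers of $T_j$ are at distance at least $10\rho_u$ from $x$. Thus
$$R_{T_j}(x)\ge\rho_v,\qquad R_{T_j}(x)\gtrsim\rho_v+|x-z_v|.$$

Let $w$ be the level-$i$ node of this chain. Then $m_u\ge\lambda/\rho_w$, and $r(x)\gtrsim\rho_w+|x-z_w|$ on $B(z_u,8\rho_u)$. This gives the last claim of (b).

By (2), the mass of $\psi_u\mu$ outside $B(z_w,s)$ is $O(\lambda/s)$. Lemma 4.7 now gives $|y_u-z_w|\lesssim\rho_w$. Therefore
$$|y_u-z_v|\lesssim\rho_w\lesssim r(z_v)\le(1+\Lambda^{i-j})\rho_v.$$

(c) First, *each node is a neighbor of $O(1)$ nodes at its level*. Suppose $v$ is a neighbor of $w$ and $w'$, with $t=|z_w-z_v|\ge t'=|z_{w'}-z_v|$. Then $|z_w-z_{w'}|\ge t-4\rho_v\ge t-t'/25$. So the angle at $z_v$ has cosine at most $0.54$, which proves the claim.

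A flip at level $j$ changes $O(1)$ elements of $S_j$. Since balls at one level are disjoint, it changes $O(1)$ heir links and births, hence $O(1)$ chains. The other chains keep their order, so the first $k$ chains change in $O(1)$ members. The numbers $|S_l|$ are monotone in $l$ and only $|S_j|$ changes, so $|i-i'|\le1$.

Above level $\max(i,i')$, the sets $T_l$ and their births change only at levels $j$ and $j-1$. Below $\min(i,i')$ there are no selected births. At the remaining one or two levels there are $O(1)$ changes. By the neighbor bound, $O(1)$ nodes change freshness. So all but $O(1)$ selected chains keep their anchors.

(d) By duality, choose a 1-Lipschitz $f_u$ with $\int f_u\psi_u\,d\nu=0$ and
$$m_u(\mu)\,W_1\Big(\frac{\psi_u\mu}{m_u(\mu)},\frac{\psi_u\nu}{m_u(\nu)}\Big)=\int f_u\psi_u\,d(\mu-\nu).$$
On the support of $\psi_u$ we have $|f_u|\le16\rho_u$. By (a), $\sum_uf_u\psi_u$ is 5-Lipschitz, and it vanishes on $A$. Sum over $u$ and apply Lemma 4.7. ∎

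### A.7 Proof of Lemma 4.9

(a) The number of selected births below level $\ell-1$ is $(k-|S_{\ell-1}|)_+\le2\Lambda q/\bar\lambda$. Each makes $O(1)$ nodes fresh. So all but $O(q/\bar\lambda)$ anchors have $a_u\ge\bar\lambda/\Lambda$.

Let $O$ be an optimal codebook. Call an anchor $u$ *quiet* if $B(z_u,18\rho_u)$ contains exactly one point $o$ of $O$, this point lies in $B(z_u,2\rho_u)$, and its Voronoi cell costs at most $\varepsilon a_u$.

If $B(z_u,2\rho_u)$ misses $O$, then $B(z_u,\rho_u)$ contributes at least $a_u$ to $q$. This happens for $O(q/\bar\lambda)$ anchors. Since there are $k$ disjoint balls $B(z_u,18\rho_u)$ and $|O|\le k$, at most as many of them contain two points of $O$. The cost condition fails for $O(q/\bar\lambda)$ further anchors. Thus all but $O(q/\bar\lambda)$ anchors are quiet.

For quiet $u$, the cell of $o$ contains $B(z_u,8\rho_u)$. Its measure is $\psi_u\mu+\mu'$, where $\mu'$ lies at distance at least $2\rho_u$ from $o$. Hence $\mu'$ has mass at most $\varepsilon a_u/2\rho_u\le\varepsilon m_u/2$. With $F(y)=\int|x-y|\psi_u\,d\mu$,
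$$F(y_u)\le(1+\varepsilon)F(o),\qquad m_u|y_u-o|\le F(y_u)+F(o)\le3F(o).$$
Replacing $o$ by $y_u$ therefore multiplies the cost of this cell by at most $1+3\varepsilon$. Doing so for all quiet anchors gives $O_1$.

(b) Pass from $x$ to $c=\pi_C(x)$, and then, if necessary, to $\pi_O(c)$. This shows $D_{O'}\le D_O+2D_C$. If $\pi_O(x)=o\in O\setminus O'$, applying this at $x$ and at $o$ gives
$$D_{O'}(x)-D_O(x)\le2\min\{D_C(x),D_C(o)\}.$$
When $D_C(x)\le\varepsilon|x-o|$, the right side is at most $2\varepsilon D_O(x)$. Otherwise $|x-o|\lesssim r(x)$. By (2), these points have mass $O(\lambda/r(o))$, while $D_C(o)\lesssim r(o)$.

(c) This follows from Lemma 4.4(b) and (2). ∎

### A.8 Proof of Lemma 4.10

In (a) and (b), constants do not depend on $H$ or $b$.

(a) Suppose a removed site $v$ satisfies the pattern condition through a site $w$. Separation gives $\rho_w\le M\rho_v$. If $w$ is removed too, it belongs to another piece. For large $H$ this forces $\rho_w\le\rho_v/2$, since otherwise the hyperbolic distance between them is $O_M(1)$.

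Following these replacements, we reach $A$, an added point or a retained site within distance $2M\rho_v$. By Lemma 4.8(b), $D_E(z_v)\lesssim_M\rho_v$ for every site. This proves (a), which also applies to each $C^P$.

(b) For $x$ with $\hat x\in P$, put $\tilde D=\chi_PD_{C^P}+(1-\chi_P)D_C$. Then $\int\tilde D\,d\mu=\operatorname{cost}(C)-G$. Let $E_0$ be either of $C,C^P$ that has positive weight at $x$.

If $D_E(x)>D_{E_0}(x)$, then $\pi_{E_0}(x)=y_v$ for a removed site $v$. Put $p=z_v$. If $D_E(x)<D_{E_0}(x)$, then $\pi_E(x)$ is an added point, which we call $p$. In both cases, (a) and Lemma 4.8(b) give
$$|D_E(x)-D_{E_0}(x)|\lesssim_MR(p),\qquad R(p)+|x-p|\lesssim_MR(x).$$

Either the change at $p$ was made by a piece other than $P$, or $E_0=C$ and $\chi_P(x)<1$. The point $\hat p$ is $H$-deep in the piece making the change, by definition in the first case and by the extra hypothesis in the second. So $\hat x$ and $\hat p$ are at hyperbolic distance at least $H-1$.

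Together with the last display, this forces $R(x)\ge K R(p)$, where $K\to\infty$ as $H\to\infty$. By (2) and $R\lesssim r$, these points $x$ have mass $O_M(\lambda/(KR(p)))$. Each change thus contributes an error $O_M(\lambda/K)$, which is at most $\tau$ for large $H$.

(c) Let $s,s'$ be the two optimal selections. Consider the unchanged pieces in which they differ, and let $e_P\in[-2N,2N]$ be the increase in $|X|-|Y|$ from $s$ to $s'$.

Exchanging their patterns on a nonempty set of these pieces strictly improves one of them, in value or in tie-breaking order. So no such exchange keeps both feasible. In particular, no nonempty subfamily of the $e_P$ sums to zero.

If $\sum e_P>4N$, then $s$ has slack more than $2N$, and any one piece with $e_P>0$ could be exchanged. By symmetry, $|\sum e_P|\le4N$. We can therefore order the $e_P$ so that all partial sums lie in $[-4N,4N]$. These partial sums are distinct integers, so there are at most $8N+1$ pieces. ∎

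### A.9 Proof of Lemma 4.11

Lemma 4.9(b), with $O=O_1$ and $O'=C$, gives
$$\operatorname{cost}(C)\le(1+O(\varepsilon))q+K_1K_2q\lambda/\bar\lambda\lesssim q .$$
If $i\le\ell-\kappa$, then $K_2\lambda\le\tau$, and the last term is at most $\varepsilon q$. When $i=\ell-\kappa$, Lemma 4.9(c) gives $g\le\tau|X|$ for every pattern. All nonempty patterns then have negative value, so $E(\mu)=C$.

Now let $i>\ell-\kappa$. The total value of a selection lies between $G-4\tau n$ and $G-2\tau n$. If $V\ge0$ is the optimal value, Lemma 4.10(b) gives
$$\operatorname{cost}(E(\mu))\le\operatorname{cost}(C)-V.\tag{5}$$
It remains to find a good feasible selection.

**Discarding unsuitable changes.** Let $X_0=O_1\setminus C$ and $Y_0=\{v\in T:y_v\notin O_1\}$. Then $|X_0|\le|Y_0|\le\varepsilon q/\tau$.

Call $v\in Y_0$ *far* if $D_{O_1}(z_v)>M_0\rho_v$. The disjoint balls $B(z_v,\rho_v)$ of far sites each contribute at least $(M_0-1)\lambda_{\ell-\kappa}$ to $\operatorname{cost}(O_1)$. Fix $M_0=M_0(d,\varepsilon)$ so large that there are at most $\varepsilon q/(K_2\lambda)$ far sites.

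Call $o\in X_0$ *bad* if $\hat o$ is not $(H+1)$-deep. Put $o_v=\pi_{O_1}(y_v)$. Let $Y'$ consist of the $v\in Y_0$ that are $H$-deep and not far, and for which $o_v$ is not bad. Choose a set $X'$ of non-bad points of $X_0$ that contains every $o_v\in X_0$ with $v\in Y'$, and is as large as possible subject to $|X'|\le|Y'|$. Then
$$|X_0\setminus X'|\le|Y_0\setminus Y'|+\#\{\text{bad points}\}.$$
For $b$ large in terms of $H$, the right side has expectation at most $2\varepsilon q/(K_2\lambda)$ over the partition. Lemma 4.9(b) applies to $O'=(C\setminus\{y_v:v\in Y'\})\cup X'$ and gives
$$\mathbb E\operatorname{cost}(O')\le(1+O(\varepsilon))q .$$

**Rounding.** For $v\in Y'$ we have $|o_v-z_v|\lesssim M_0\rho_v$, so $D_{O'}\lesssim M_0R$. Round each $o\in X'$ to the grid of the piece containing $\hat o$. It moves by $O(2^{-b}R(o))$. For large $b$ it stays $H$-deep, and by (2) the cost rises by at most $\tau$ per point.

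**The pattern condition.** Assign the rounded points and the sites of $Y'$ to their pieces. Let $v\in Y'$ lie in $P$.

- If $o_v\in A$, it is a replacement for $v$.
- If $o_v=y_w\in C$, then $w\notin Y'$. Also $|z_w-y_w|\lesssim R(y_w)\lesssim M_0\rho_v$, so $z_w$ is a replacement.
- If $o_v\in X'$ and $\hat o_v\in P$, its rounding is a replacement.
- If $o_v\in X'$ and $\hat o_v\notin P$, then $R(o_v)$ lies below the band of $P$, because $v$ is $H$-deep and $H$ is large. So $o_v$ is within $\rho_v$ of $A$ or of a site below that band, which is a replacement.

Each replacement is within $O(M_0\rho_v)$ of $z_v$. Fix $M$ accordingly, then $H$, then $b$.

We obtain a feasible selection with $\tau n\le2\varepsilon q$. Lemma 4.10(b) gives $V\ge\operatorname{cost}(C)-\operatorname{cost}(O')-O(\varepsilon)q$. Now (5) finishes the proof. ∎

### A.10 Proof of Lemma 4.12

By (1) and Lemma 4.11, every output is within $O(q)$ of its input.

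(a) Put $\delta=W(\mu,\nu)$. The positive numbers $\lambda_j(k-|S_j|)$ increase at least geometrically in $j$, and $|q_k(\mu)-q_k(\nu)|\le\delta$. Hence $\ell\ne\ell'$ has probability $O(\delta/q)$. On this event $W(Q,Q')\lesssim q+\delta$, so it contributes $O(\delta)$.

Suppose $\ell=\ell'$. The anchors agree, and so do the sites and patterns if the refinement runs. Move the codewords from $y_u(\mu)$ to $y_u(\nu)$ one at a time. All intermediate codebooks are $O(1)$-dense, also after applying any selection. By Lemmas 4.4(a) and 4.8(b,d), the resulting changes $\Delta$ are bounded pointwise by a single function, independent of the selection, with $\mu$-integral
$$\lesssim\sum_um_u|y_u(\mu)-y_u(\nu)|\lesssim\delta.\tag{6}$$
If the refinement does not run, Lemma 4.3 completes the proof.

Otherwise, note that $|\nabla\chi_P|\lesssim1/R$ and $|D_C-D_{C^P}|\lesssim R$. So the functions $\chi_P(D_C-D_{C^P})$ are $O(1)$-Lipschitz and vanish on $A$. For different pieces they are nonzero on disjoint sets, and each piece has $O(1)$ patterns. Together with (6), this gives $\sum|g-g'|\lesssim\delta$, summed over all patterns.

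Averaging over $U'$, the expected number of changed values is $O(\delta/\tau)$. By Lemma 4.10(c), so is the expected number of changed additions and removals. Each costs $O(\lambda)=O(\tau)$ by Lemma 4.4(b). Adding (6) and the Measure Error proves (a).

(b) In any state and for any seed, $\lambda$ and $\bar\lambda$ are within a factor $\Lambda^2$ of $\lambda_*$ and $\bar\lambda_*$. Indeed, Lemma 4.5(c) holds for all declarations of ties. It shows that $|S(p)|>k$ persists at all prices at most $p/\Lambda$. It also shows that $p(k-|S(p)|)\ge q$ implies $p'(k-|S(p')|)\ge2q$ for all $p'\ge\Lambda p$.

The flip changes $p(k-|S(p)|)$ by $O(p)$, so $\ell\ne\ell'$ has probability $O(p/q)$. This event requires $p=\bar\lambda$ in one of the states, and it costs $O(q)$. This gives the second term.

Suppose $\ell=\ell'$. A flip below level $\min(i,i')-\kappa$ has no effect, so it suffices to bound the cost of any other flip by $O(\lambda)$. Since $|i-i'|\le1$, either both of $i,i'$ are at most $\ell-\kappa$, or both are at least $\ell-\kappa$. In the first case the codebooks are $C$ and $C'$, and Lemmas 4.8(c) and 4.4(b) apply.

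In the second case, $O(1)$ pairs $(v,y_v)$ with $v\in T$ change. We claim that the available patterns change in $O(1)$ pieces. Add or remove one site $w$ at a time. Outside its own piece, $w$ matters only as the sole replacement of some site $v$. Then at most $N$ sites other than $w$ are as close to $z_v$ as $z_w$ is.

Cover $\mathbb R^d$ by $O(1)$ cones with apex $z_w$ and angular diameter below $60^\circ$. Within a cone, a site is closer to every site nearer the apex than it is to the apex. Each cone therefore contains $O(N)$ such sites $v$, which proves the claim.

For patterns available in both states, we bound the change in gain. If $R(x)<R'(x)$, then $R(x)=\rho_w+|x-z_w|$ for a changed site $w$. Hence $|x-z_w|\lesssim r(x)$ and $R'(x)-R(x)\le R'(z_w)\lesssim r(z_w)$. By symmetry and (2), $\int|R-R'|\,d\mu\lesssim\lambda$. Moreover
$$R\sum_P|\chi_P-\chi'_P|\le2R\min\{1,|\log(R/R')|\}\lesssim|R-R'|.$$
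The codebooks $C$ and $C^P$ change only within one fixed set of $O(1)$ points. Lemma 4.4(b) now gives $\sum|g-g'|\lesssim\lambda$.

As in (a), the final codebooks differ in $O(1)$ points in expectation, at a cost of $O(\lambda)$. ∎

### A.11 Proofs of Theorem 4.2 and Corollary 4.13

In (N) with $k=1$, take $Q\mu=\delta_{\operatorname{med}\mu}$ and apply Lemma 4.7 with $K=\mathbb R^d$. In all other cases, accuracy follows from (1) and Lemma 4.11.

If $q_k(\mu)=0$, then $Q\mu=\mu$ and $q_k(\nu)\le W(\mu,\nu)$, so stability follows from accuracy. Assume that $q_k(\mu)$ and $q_k(\nu)$ are both positive.

Put $\mu_t=(1-t)\mu+t\nu$, so that $W(\mu_s,\mu_t)\le|s-t|\,W(\mu,\nu)$. Each $\mu_t$ dominates $\mu/2$ or $\nu/2$. Hence $q_k(\mu_t)$ and, by Lemma 4.5(b), the price $\lambda$ are bounded below uniformly in $t$ and $U$. So only prices above some $\alpha>0$ affect the outputs.

A node $v$ flips when $\log_\Lambda a_v(\mu_t)-U$ crosses an integer. Its load is affine in $t$. By a change of variables, every Borel $f\ge0$ satisfies
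$$\mathbb E_U\sum_{\text{flip times }t\text{ of }v}f(t)=\frac1{\ln\Lambda}\int_0^1f(t)\,\frac{|a_v(\nu)-a_v(\mu)|}{a_v(\mu_t)}\,dt,\tag{7}$$
where nodes of identically zero load are omitted. By (7) and Lemma 4.6, there are almost surely finitely many flips at prices above $\alpha$. Almost surely there are no ties at $t=0$ or $t=1$.

Between flips, subdivide and apply Lemma 4.12(a). These steps contribute $O(W(\mu,\nu))$ in total. At each flip time, make the flips one at a time and apply Lemma 4.12(b). By (7), their expected total contribution is at most a constant times
$$\sum_{\beta\in\{\lambda_*,\bar\lambda_*\}}\int_0^1\beta(\mu_t)\sum_{v:\,a_v(\mu_t)\ge c\beta(\mu_t)}\frac{|a_v(\nu)-a_v(\mu)|}{a_v(\mu_t)}\,dt .$$
Lemma 4.6 bounds this by $O(W(\mu,\nu))$, which proves the theorem.

Part (a) of the corollary follows from the triangle inequality. Part (b) holds because $Q$ fixes every measure with at most $k$ atoms. Under the hypotheses of (c), [3, Theorem 1] implies $\mathbb E\,OT_1(\bar\mu_n,\bar\mu)=O(n^{-1/2}\log n)$. Apply Theorem 4.2 conditionally on the sample. ∎

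### A.12 Proof of Proposition 4.14

In (P), place the configurations below far from $A$. In (N), normalize them.

(a) Take points $x_0,\dots,x_k$ on a ray with $|x_j-x_0|=3^j$ for $j\ge1$. For a probability vector $w\in\mathbb R^k$, put
$$\mu_w=\delta_{x_0}+\sum_{j=1}^kw_j3^{-j}\delta_{x_j}.$$
Then $q_k(\mu_w)\le\min_jw_j\le1/k$. Suppose $\alpha<k/2$, so that $W(Q\mu_w,\mu_w)<1/2$.

The tents $f_0=(1-|x-x_0|)_+$ and $f_j=(3^j/2-|x-x_j|)_+$ are positive on disjoint sets. Testing with $f_0$ shows that one output atom lies in $\{f_0>0\}$. So the closed sets $F_j=\{w:\int f_j\,dQ\mu_w=0\}$, $1\le j\le k$, cover the simplex. Each $F_j$ contains the facet $\{w_j=0\}$, where $Q\mu_w=\mu_w$.

By the covering form of Sperner's lemma, closed sets that cover a simplex and contain its respective facets have a common point. At that point, testing with $\sum_{j\ge1}f_j$ gives an error of at least $1/2$, a contradiction.

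(b) Take $|x_1-x_0|=1$ and a small $\gamma>0$. Put
$$x_\pm=\tfrac12(x_0+x_1)\pm\sqrt\gamma\,(x_1-x_0),\qquad\mu_\pm=\delta_{x_0}+\delta_{x_1}+\gamma\delta_{x_\pm}.$$
Then $q_2(\mu_\pm)\le\gamma$. By Markov's inequality, with probability at least $1/2$ both codebooks have a codeword within a constant times $\gamma$ of each of $x_0$ and $x_1$. On this event $x_+$ and $x_-$ are assigned to opposite ends, so the outputs are at distance at least a constant times $\gamma$. But $W(\mu_+,\mu_-)\le2\gamma^{3/2}$. Letting $\gamma\to0$ contradicts stability. ∎
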